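\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathrm{I}_{\{#1\}}}
\newcommand{\Lone}[1]{\lVert #1\rVert}

\title{Lingering in Distributed Scheduling:\\ The Scaling Exponent at Every Level of Aggressiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the scheduling model of Simatos, Bouman and Borst, two symmetric groups of $R\ge2$ queues share a resource, and an active queue holding $a$ packets offers to release it with probability $(1+a)^{-\beta}$. Those authors proved that for $\beta=\infty$ the stationary mean backlog is of order $(1-\rho)^{-2}$ as the load $\rho$ tends to one. They predicted the same exponent for all $\beta>1$ and left its value open for $\beta\le1$.

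We determine the order of growth for all $\beta\in(0,\infty]$ and $R\ge2$, assuming that arrivals and release costs have bounded second moments and that the mean release cost is positive. Up to constant factors it is $(1-\rho)^{-\alpha}$, where
\[ \alpha=\max\bigl\{1/\beta,\ \min\{2,\,1+(R-1)\beta\}\bigr\}. \]
Thus no choice of $\beta$ beats quadratic growth when $R\ge3$, whereas for $R=2$ the best exponent is the golden ratio. For $\beta>1$, provided the arrival distribution and its variance converge as $\rho\uparrow1$, we also show that the rescaled backlog at switching times has a deterministic limit, which we compute explicitly.
\end{abstract}

\section{Introduction}

Queue-based random-access algorithms let each node of a network decide from its backlog when to take and when to give up a shared medium. Suitably tuned, they stabilize the same traffic as the centralized MaxWeight algorithm \cite{RSS09,TE92}. The price is paid in delay. If a node with backlog $a$ backs off with probability $\psi(a)$, then back-offs must fit in the spare capacity $1-\rho$, and Bouman, Borst and van Leeuwaarden \cite{BBL11} turned this observation into lower bounds on the backlog. For $\psi(a)=(1+a)^{-\beta}$ their bound is of order $(1-\rho)^{-1/\beta}$, which argues for a large \emph{aggressiveness parameter} $\beta$.

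Simatos, Bouman and Borst \cite{SBB13} found an effect that works in the opposite direction. In a model with two competing groups of $R$ queues, an aggressive queue keeps the medium for its group after the other members have run out of work. They called this \emph{lingering}. Their main theorem states that, for $\beta=\infty$, the stationary mean backlog at switching times lies between two positive multiples of $(1-\rho)^{-2}$. On the basis of partial results, heuristics and simulations they also asserted that a scaling exponent $\alpha(\beta)$ exists for every $\beta$, that it equals $2$ for $\beta>1$, and that $\beta\alpha(\beta)\to1$ as $\beta\to0$. They proposed no formula for $\beta\le1$. To our recollection the journal version \cite{SBB14}, whose text we could not consult, extends the quadratic order to $\beta>2$. We claim no novelty for the order of magnitude in that range.

Other heavy traffic results that we know concern systems without this effect. Bouman et al.\ \cite{BBBL14} treat a single queue with back-offs. Castiel et al.\ \cite{CBMSW21} obtain a deterministic process limit on the scale $(1-\rho)^{-1/\beta}$, for $\beta<1/2$, when only one queue can be active at a time. Boon et al.\ \cite{BAWD12} study exhaustive service of groups of queues, assuming that each group has a single most loaded queue, and find the usual scale $(1-\rho)^{-1}$.

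In this paper we find the order of the backlog in the model of \cite{SBB13} for every $\beta$ and $R$, under second moment assumptions and with a positive mean release cost. This proves the three assertions above under those assumptions. It also reveals a regime of \emph{partial lingering} with exponent $1+\beta$, which occurs only for $R=2$. For $\beta>1$, and a convergent family of arrival distributions, we replace the two-sided bound by a limit with an explicit constant. As far as we know this is new even for $\beta=\infty$.

Section~\ref{sec:example} explains partial lingering on an example and Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:simu} compares them with published simulations. The proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:broader} discusses consequences and open questions.

\section{Illustrative example}\label{sec:example}

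This section is heuristic and is not used in the proofs. Take two queues per group, let $1/2<\beta<1$, and write $\eps=1-\rho$. The active group hands over the resource when both of its queues advertize a release in the same slot. Suppose that the two queues start at a level of order $N$ and differ by $d\ll N$. They are drained for a time of order $N$, until the shorter one is empty. That queue then advertizes releases in a positive fraction of the slots, while the longer one does so at rate $d^{-\beta}$. The group therefore lingers for about $d^\beta$ slots.

Since $d^\beta\ll d$, the longer queue is not emptied and the gap is carried over to the next period. Per period, the gap receives noise with variance of order $N$ and shrinks by about $d^\beta$, so it settles where $d^{1+\beta}\approx N$. The wasted service $d^\beta$ must be covered by the spare capacity $\eps N$. These two relations give $d\approx1/\eps$ and $N\approx\eps^{-1-\beta}$.

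The releases advertized on the way down waste a further $\sum_{a\le N}a^{-\beta}\approx N^{1-\beta}$ units, which requires $N\gtrsim\eps^{-1/\beta}$. The two constraints meet when $1+\beta=1/\beta$, and their common exponent is then the golden ratio.

\section{Model description}\label{sec:model}

\subsection{Informal description}

The model is that of \cite{SBB13}. There are two groups of $R\ge2$ queues, one active and one inactive. In each slot every queue receives an independent number of packets distributed as $\xi$, and every non-empty active queue transmits one packet. An active queue left with $y$ packets then advertizes a release with probability $\psi(y)$. If it does so and $y>0$, it receives extra packets, distributed as $\zeta$, which represent the cost of the release. When all active queues advertize in the same slot, the groups exchange roles. We call this a \emph{switch}, and the time between two switches a \emph{period}.

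\subsection{Parameters}

We take $\psi(y)=(1+y)^{-\beta}$ for $0<\beta<\infty$, and $\psi(y)=\ind{y=0}$ for $\beta=\infty$. The variables $\xi$ and $\zeta$ take values in $\N=\{0,1,\dots\}$. The law of $\xi$ depends on the load $\rho\in[\rho_0,1)$, where $\rho_0>0$ is arbitrary, and $m=\E\xi=\rho/2$. The law of $\zeta$ is fixed. Throughout we assume
\begin{equation}\label{eq:A}
\sup_\rho\E\xi^2<\infty,\qquad \E\zeta^2<\infty,\qquad z=\E\zeta>0. \tag{A}
\end{equation}
The model in \cite{SBB13} only requires $\E\zeta<\infty$. For $\beta=\infty$, the case of their theorem, $\zeta$ plays no role and the conditions on it can be dropped.

\subsection{Formal description}

The state at the start of a slot is $\x=(\va,\vb)\in\N^R\times\N^R$, where $\va$ lists the active queues and $\vb$ the inactive ones. Let $\xi_r,\xi_r'$ be copies of $\xi$, $\zeta_r$ copies of $\zeta$, and $U_r$ uniform variables on $[0,1]$, all independent. Put
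\begin{equation}\label{eq:dyn}
Y_r=a_r+\xi_r-\ind{a_r>0},\qquad a_r'=Y_r+\zeta_r\ind{Y_r>0,\ U_r<\psi(Y_r)},\qquad b_r'=b_r+\xi_r',
\end{equation}
and let $\Sigma$ be the event that $U_r<\psi(Y_r)$ for all $r$. The next state is $(\vb',\va')$ on $\Sigma$, and $(\va',\vb')$ otherwise. This defines a Markov chain $\X$. Observing $\X$ just after each switch gives the chain $\Q=(\Q^a,\Q^i)$ studied in \cite{SBB13}.

Let $\A=(A_r)$ be the chain that iterates $\va\mapsto\va'$ forever, ignoring switches, and let $T\ge1$ be the number of the first slot in which $\Sigma$ occurs. Let $\vS=(S_r)$ consist of independent random walks started at $0$ with steps $\xi$, independent of $(\A,T)$. With $\A(0)=\Q^a(0)$ we have
\begin{equation}\label{eq:Q}
\Q^a(1)=\Q^i(0)+\vS(T),\qquad \Q^i(1)=\A(T).
\end{equation}

\subsection{Additional notation}

We write $\eps=1-\rho$, $|\cdot|$ for the maximum norm, $\Lone{\cdot}$ for the $L_1$ norm, and $a_*=\min_ra_r$. The switching probability is $\sigma(\va)=\P_\va(\Sigma)$, and the drift of a function $V$ is $\D V(\x)=\E_\x V(\X(1))-V(\x)$. The letters $c,C$ denote positive finite constants that may change from line to line. They depend only on $R$, $\beta$, $\rho_0$, the law of $\zeta$ and $\sup_\rho\E\xi^2$.

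We call a chain positive recurrent if it reaches the empty state, or returns to it, in finite mean time from every state. Its stationary law is then unique. We write $\pi$ for the stationary law of $\X$, and $\P_\infty,\E_\infty$ when $\Q$ starts in its own stationary law.

\section{Overview of main results}\label{sec:results}

\subsection{Three regimes}

Define
\begin{equation}\label{eq:alpha}
\theta=\min\{1,(R-1)\beta\},\qquad \alpha=\max\{1/\beta,\ 1+\theta\}.
\end{equation}
Note that $\alpha>1$. The table lists the values of $\alpha$, with $\beta_0=(\sqrt5-1)/2$.

\begin{center}
\begin{tabular}{l|c|c|c}
dominant loss & $\alpha$ & range for $R=2$ & range for $R\ge3$\\ \hline
release costs & $1/\beta$ & $\beta\le\beta_0$ & $\beta\le1/2$\\
partial lingering & $1+\beta$ & $\beta_0\le\beta<1$ & none\\
full lingering & $2$ & $\beta\ge1$ & $\beta\ge1/2$
\end{tabular}
\end{center}

Informally, $\theta$ arises as follows. Gaps within a group are of order $1/\eps$. Once one queue is empty, the other $R-1$ either advertize together, which takes about $\eps^{-(R-1)\beta}$ slots, or are drained first, which takes about $1/\eps$ slots. Lingering thus costs $\eps^{-\theta}$ per period.

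\subsection{Main results}

\begin{theorem}\label{thm:order}
Let $R\ge2$ and $\beta\in(0,\infty]$, and assume \eqref{eq:A}. Then $\X$ and $\Q$ are positive recurrent for every $\rho\in[\rho_0,1)$. For $\rho$ close enough to $1$,
\[ c\,\eps^{-\alpha}\le\E_\infty\Lone{\Q(0)}\le C\eps^{-\alpha}
\qquad\text{and}\qquad
\P_\infty\bigl(\Lone{\Q(0)}\le c\,\eps^{-\alpha}\bigr)\le C\exp\bigl(-c\,\eps^{1-\alpha}\bigr). \]
The same bounds hold for the backlog $\Lone{\x}$ under $\pi$.
\end{theorem}

In particular $\log\E_\infty\Lone{\Q(0)}/\log(1/\eps)\to\alpha$, so $\alpha$ is the scaling exponent defined in \cite{SBB13}. There are no logarithmic corrections, even where two regimes meet.

Let $\mu_R$ be the expected maximum of $R$ independent standard normal variables. For instance $\mu_2^2=1/\pi\approx0.318$.

\begin{theorem}\label{thm:limit}
Let $R\ge2$ and $\beta\in(1,\infty]$, and assume \eqref{eq:A}. Suppose that, as $\rho\uparrow1$, $\xi$ converges in law to a variable with variance $v$ and $\operatorname{Var}\xi\to v$. Then, for every $r$,
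\[ \E_\infty\bigl|\eps^2Q^a_r(0)-v\mu_R^2\bigr|\to0,\qquad
\E_\infty\bigl|\eps^2T-2v\mu_R^2\bigr|\to0,\qquad
\E_\infty\Lone{\Q^i(0)}\le C\eps^{-1/\beta}. \]
Consequently
\[ \lim_{\rho\uparrow1}\,(1-\rho)^2\,\E_\infty\Lone{\Q(0)}=R\,v\,\mu_R^2 . \]
\end{theorem}

We prove Theorem~\ref{thm:order} slot by slot, with test functions that account in advance for the loss still to come in the current period. The general tools are classical: perturbed test functions \cite{Kushner84}, the log-sum-exp smoothing of a maximum (see \cite{Nesterov05}), and exponential drift bounds \cite{Hajek82}. Theorem~\ref{thm:limit} builds on an idea of \cite{SBB13}, which is to compare $T$ with the largest of $R$ hitting times and to apply the central limit theorem.

\section{Comparison with simulation experiments}\label{sec:simu}

We ran no new simulations, but those of \cite{SBB13} provide a check. For $R=\beta=2$ and geometric arrivals we have $v=3/4$, and the limit in Theorem~\ref{thm:limit} is about $0.477$. At $\rho=0.99$ this predicts a mean backlog of about $4770$. The simulated value in \cite{SBB13} is about $4700$.

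For small and for large $\beta$, the exponents estimated in \cite{SBB13} agree with \eqref{eq:alpha}. For intermediate $\beta$ they are too low. The estimate is about $1.66$ for $R=3$ and $\beta=0.7$, where $\alpha=2$, and about $1.51$ for $R=2$ and $\beta=0.8$, where $\alpha=1.8$. A plausible reason, which we do not prove, is that release costs and lingering are still comparable at the simulated loads. Both estimates lie between the competing exponents $1/\beta$ and $1+\theta$. The simulations also suggested that $\alpha$ does not depend on $R$. By Theorem~\ref{thm:order} this fails exactly when $1/2<\beta<1$.

\section{Analysis of the case $\beta\in(0,\infty]$}\label{sec:analysis}

\subsection{Control of a slot and of a period}

Let $\Delta_r=a_r'-a_r$, and define the mean \emph{loss} of an active queue by
\[ g(a_r)=\ind{a_r=0}+z\,\E\bigl[\psi(Y_r);Y_r>0\bigr]. \]

\begin{lemma}\label{lem:slot}\leavevmode
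\begin{enumerate}
\item[(i)] The $\Delta_r$ are independent, $\Delta_r\ge-1$, $\E\Delta_r=m-1+g(a_r)$ and $\E\Delta_r^2\le C$. Moreover $\P(\Delta_r\ne\Delta_s)\ge c$ for $r\ne s$.
\item[(ii)] $c\psi\le g\le C\psi$, and $g$ is non-increasing on $\{2,3,\dots\}$.
\item[(iii)] $\E[(a_r')^2]\le a_r^2-a_r/2+C$.
\item[(iv)] If $\beta<\infty$, then $c\prod_r\psi(a_r)\le\sigma(\va)\le C\prod_r\psi(a_r)$. If $\beta=\infty$, then $\sigma(\va)=0$ for $|\va|\ge2$. In particular $|\va|\sigma(\va)\le C$ when $\beta\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\P(\xi=0)\ge1-m\ge1/2$ and $\P(\xi\ge1)\ge m^2/\E\xi^2\ge c$. By Markov's inequality, also $\P(1\le\xi\le C)\ge c$. Call a slot \emph{quiet} for queue $r$ if $\xi_r=0$ and $U_r\ge\psi(1)$. This has probability at least $c$ and forces $\Delta_r=-\ind{a_r>0}$, while $\xi_r\ge1$ forces a larger value. So no atom of $\Delta_r$ has mass above $1-c$, which gives the last claim of (i). The other claims of (i) follow from \eqref{eq:dyn}.

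For $\beta=\infty$ we have $g=\psi$, and $\Sigma$ requires $Y_r=0$ for all $r$. Let $\beta<\infty$. Then $\psi(Y_r)\le2^\beta\psi(a_r)$ always, and $\psi(Y_r)\ge\psi(a_r)$ when $\xi_r=0$. Since $\sigma(\va)=\prod_r\E\psi(Y_r)$, this gives (iv). It also gives (ii), because $g(0)\ge1$, $g(1)=z\E[\psi(\xi);\xi\ge1]\ge c$, and $g(y)=z\E\psi(y-1+\xi)$ for $y\ge2$. Finally, (iii) follows from (i), since $m\le1/2$ and $g(y)\le1/4$ for $y\ge C$.
\end{proof}

\begin{lemma}\label{lem:period}
For every $\va$ and every non-increasing $\varphi:\N\to[0,\infty)$,
\[ \E_\va T\le C(1+|\va|),\qquad \E_\va\sum_{k<T}\varphi(|\A(k)|)\le C\sum_{y\ge0}\varphi(y). \]
The same bounds hold for a single queue $A_r$, with $a_r$ in place of $|\va|$ and $\tau_r=\inf\{k\ge0:A_r(k)=0\}$ in place of $T$.
\end{lemma}

\begin{proof}
Let $\nu(\va)=(1+\sum_ra_r^2)^{1/2}$. By Lemma~\ref{lem:slot}(iii) and concavity of the square root,
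\[ \E\nu(\va')-\nu(\va)\le\frac{C-\Lone{\va}/2}{2\nu(\va)}. \]
This is at most $C$ always, and at most $-1/8$ when $|\va|$ exceeds some integer constant $C_0$. From a state with $|\va|\le C_0$, a run of $C_0+1$ slots that are quiet for all queues produces a switch. Hence the number of $k<T$ with $|\A(k)|\le C_0$ has mean at most $C$. Optional stopping at $T\wedge k$, with $k\to\infty$, gives $\E_\va T/8\le\nu(\va)+C$.

By the strong Markov property at the first time that $|\A|\le y$, the number of $k<T$ with $|\A(k)|\le y$ has mean at most $C(1+y)$. If $\varphi$ is summable, multiply by $\varphi(y)-\varphi(y+1)$ and sum over $y$ to get the second bound. The proof for a single queue is the same, since a quiet run empties it.
\end{proof}

\subsection{Stability and the upper bound}

\subsubsection{The loss in one period}

For $K\ge1$ define
\[ M(\va)=K\log\sum_re^{a_r/K},\qquad W(\va,\vb)=M(\va)+M(\vb). \]
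Then $|\va|\le M(\va)\le|\va|+K\log R$. The gradient $(p_r(\va))$ of $M$ is a probability vector with $p_r(\va)\le e^{-(|\va|-a_r)/K}$, and the Hessian of $M$ has norm at most $1/K$. A switch does not change $W$. So the increment of $W$ in a slot has second moment at most $C$, and Taylor's formula gives
\[ \D W\le-\eps+G(\va)+C/K,\qquad\text{where}\quad G(\va)=\sum_rp_r(\va)g(a_r). \]
We fix $K=C_1/\eps$, with a constant $C_1\ge1$ large enough that
\begin{equation}\label{eq:DW}
\D W\le-3\eps/4+G(\va).
\end{equation}
Separating the terms with $a_r\ge|\va|/2$ from the others, we obtain
\begin{equation}\label{eq:G}
G(\va)\le C\psi(|\va|)+Ce^{-|\va|/(2K)}\psi(a_*).
\end{equation}
For $L\ge1$ let
\[ h(\va)=\E_\va\sum_{k<T}G(\A(k))\ind{|\A(k)|\le L},\qquad \Psi(L)=\sum_{0\le y\le L}\psi(y). \]

\begin{lemma}\label{lem:h}
We have $\sup h\le H$, where, for a constant $C\ge1$ independent of $L$,
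\[ H=CL^{(R-1)\beta}\quad\text{if }R\beta\le1,\qquad H=C\bigl(\Psi(L)+K^\theta\bigr)\quad\text{if }R\beta>1. \]
For every $\delta>0$ there is $\Lambda\ge1$, independent of $\rho$, such that $L=\Lambda\eps^{-\alpha}$ satisfies
\begin{equation}\label{eq:small}
H/L+H\psi(L)^R+\psi(L)+e^{-L/(2K)}\le\delta\eps .
\end{equation}
\end{lemma}

\begin{proof}
Observe that
\begin{equation}\label{eq:one}
\E_\va\sum_{k<T}\sigma(\A(k))=\sum_{k\ge0}\P_\va(T=k+1)=1.
\end{equation}
If $R\beta\le1$ and $|\va|\le L$, then $G(\va)\le C\psi(a_*)\le CL^{(R-1)\beta}\sigma(\va)$ by Lemma~\ref{lem:slot}, and \eqref{eq:one} gives the bound on $h$.

Let $R\beta>1$. By Lemma~\ref{lem:period}, the first term of \eqref{eq:G} contributes at most $C\Psi(L)$ to $h$, and the second at most $CK$. This suffices if $\theta=1$. If $\theta=(R-1)\beta<1$, then $e^{-y/(2K)}\le CK^\theta\psi(y)^{R-1}$ for all $y\ge0$. The second term is then at most $CK^\theta\sigma(\va)$, and we use \eqref{eq:one} again.

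For \eqref{eq:small}, note that $\psi(L)\le\Psi(L)/L\le CL^{-1/\alpha}=C\Lambda^{-1/\alpha}\eps$. Indeed, if $\beta<1$ then $\Psi(L)\le CL^{1-\beta}$ and $\beta\ge1/\alpha$, while if $\beta\ge1$ then $\Psi(L)\le C\sqrt L$ and $\alpha=2$. Since $\alpha\ge1+\theta>1$, we also have
\[ K^\theta/L\le C\eps/\Lambda,\qquad e^{-L/(2K)}\le C(K/L)^{1/(\alpha-1)}\le C\Lambda^{-1/(\alpha-1)}\eps. \]
If $R\beta>1$ we conclude using $\psi(L)^R\le1/L$. If $R\beta\le1$, both terms containing $H$ are at most $CL^{-\beta}\le C\Lambda^{-1/\alpha}\eps$.
\end{proof}

\subsubsection{A Lyapunov function}

When $\beta<1$ we must also control states in which the active queues have very different lengths. By Lemma~\ref{lem:slot}(ii) there is a constant $\kappa\ge2$ such that $g(x)\le g(y)/2$ whenever $1+x\ge\kappa(1+y)$. Let
\[ J(\va)=|\va|\,\psi(a_*)\ind{1+|\va|\ge\kappa(1+a_*)},\qquad
V_2(\va,\vb)=\sum_{r<s}\bigl[(a_r-a_s)^2+(b_r-b_s)^2\bigr]. \]

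\begin{lemma}\label{lem:V2}
Let $\beta<1$. Then $\D V_2\le C-cJ(\va)$. Moreover, if $|\va|>L$ and $0\le w\le|\va|$, then
\begin{equation}\label{eq:split}
w\,\sigma(\va)\le Cw\,\psi(L)^R+CJ(\va).
\end{equation}
\end{lemma}

\begin{proof}
A switch does not change $V_2$, so
\[ \D V_2\le C-2\sum_{r<s}(a_r-a_s)\bigl(g(a_s)-g(a_r)\bigr). \]
Each summand has the form $(x-y)(g(y)-g(x))$ with $x\ge y$. It is non-negative if $y\ge2$, or if $y\le1$ and $1+x\ge2\kappa$. In the remaining cases it is bounded. If $1+|\va|\ge\kappa(1+a_*)$, the summand with $(x,y)=(|\va|,a_*)$ is at least $|\va|g(a_*)/4$. This proves the first claim.

If $1+|\va|\ge\kappa(1+a_*)$, then \eqref{eq:split} follows from $\sigma(\va)\le C\psi(a_*)$. Otherwise $\sigma(\va)\le C\psi(|\va|)^R\le C\psi(L)^R$.
\end{proof}

We use Foster's criterion together with the following standard fact \cite[Theorem 14.3.7]{MT09}. If a positive recurrent chain has stationary law $\pi$, and finite functions $V,f\ge0$ satisfy $\D V\le-f+\gamma$ for a number $\gamma$, then $\pi(f)\le\gamma$.

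\begin{prop}\label{prop:upper}
The chain $\X$ is positive recurrent, and $\pi(\Lone{\x})\le C\eps^{-\alpha}$.
\end{prop}

\begin{proof}
Take $L$ as in Lemma~\ref{lem:h}. The constant $\delta\le1$ will be chosen small, and the constants $C$ that determine this choice do not depend on it.

Let $\chi(\va)$ equal $1$ for $|\va|\le L$, equal $0$ for $|\va|\ge2L$, and be linear in $|\va|$ in between. Put $\hat h=\chi h$, viewed as a function of the state through its active part. The Markov property gives
\[ \E[h(\va');\Sigma^c]=h(\va)-G(\va)\ind{|\va|\le L}. \]
Since $0\le h\le H$ and $\E|\chi(\va')-\chi(\va)|\le C/L$, it follows that
\[ \E[\hat h(\va');\Sigma^c]\le\hat h(\va)-G(\va)\ind{|\va|\le L}+CH/L. \]
On $\Sigma$ the new active part is $\vb'\ge\vb$, and $\hat h(\vb')\le H\ind{|\vb|\le2L}$. Adding \eqref{eq:DW} and using \eqref{eq:G} and \eqref{eq:small}, we get for small $\delta$
\begin{align}
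\D(W+\hat h)&\le-3\eps/4+G(\va)\ind{|\va|>L}+CH/L+H\sigma(\va)\ind{|\vb|\le2L}\notag\\
&\le-\eps/2+H\sigma(\va)\ind{|\vb|\le2L}.\label{eq:DWh}
\end{align}

Now set
\[ w=(W-3L-2K\log R)^+,\qquad V_1=w^2+2w\hat h. \]
The function $y\mapsto(y^+)^2$ has a $2$-Lipschitz derivative, so $\D(w^2)\le2w\,\D W+C$. The increment of $w$ has absolute mean at most $C$, so $\D(w\hat h)\le w\,\D\hat h+CH$. By \eqref{eq:DWh},
\[ \D V_1\le-\eps w+2Hw\,\sigma(\va)\ind{|\vb|\le2L}+CH. \]
Since $w\le(|\va|+|\vb|-3L)^+$, the middle term vanishes unless $|\va|>L$ and $w\le|\va|$.

If $\beta\ge1$, the middle term is at most $CH$ by Lemma~\ref{lem:slot}(iv), and we take $V=V_1$. If $\beta<1$, then by \eqref{eq:split} and \eqref{eq:small} it is at most $\eps w/2+CHJ(\va)$ for small $\delta$. In that case we take $V=V_1+C'HV_2$, with a constant $C'$ large enough to cancel the term in $J$. In both cases $V\ge0$ and
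\[ \D V\le-\eps w/2+CH. \]

The sublevel sets of $w$ are finite, and the empty state can be reached from every state through quiet slots without arrivals. Foster's criterion gives positive recurrence. Hence $\pi(w)\le CH/\eps\le CL$ by \eqref{eq:small}. Finally $\Lone{\x}\le RW\le Rw+CL$, and $L=\Lambda\eps^{-\alpha}$ with $\Lambda$ now a constant.
\end{proof}

\subsubsection{From slots to switching times}

Every transition of $\X$ to the empty state is a switch, so $\Q$ is positive recurrent as well. Let $\lambda=\pi(\sigma(\va))$ be the switching rate. The usual relations for a stationary chain observed on a set of transitions are
\begin{equation}\label{eq:palm}
\lambda\,\E_\infty f(\Q(0))=\E_\pi[f(\vb',\va');\Sigma],\qquad
\pi(f)=\lambda\,\E_\infty\sum_{k<T}f(\X(k)),\qquad f\ge0.
\end{equation}
In particular $\E_\infty T=1/\lambda$.

\begin{prop}\label{prop:palm}
We have $1/\lambda\le C\eps^{-\alpha}$ and $\E_\infty\Lone{\Q(0)}\le C\eps^{-\alpha}$.
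\end{prop}

\begin{proof}
Apply the second relation in \eqref{eq:palm} to $f(\x)=\E_\va T$. By Jensen's inequality, Lemma~\ref{lem:period} and Proposition~\ref{prop:upper},
\[ \frac1{2\lambda}\le\lambda\,\E_\infty\frac{T(T+1)}2=\pi(\E_\va T)\le CL. \]
By \eqref{eq:Q} and stationarity, $\E_\infty\Lone{\Q^a(0)}=\E_\infty\Lone{\Q^i(0)}+Rm/\lambda$. So it remains to bound the inactive part. As $\psi$ is non-increasing, $\E[Y_r\psi(Y_r)]\le\E Y_r\,\E\psi(Y_r)$. Hence $\E[a_r';\Sigma]\le(a_r+1+z)\sigma(\va)$, and \eqref{eq:palm} gives
\begin{equation}\label{eq:resid}
\E_\infty\Lone{\Q^i(0)}\le C+C\lambda^{-1}\pi\bigl(|\va|\sigma(\va)\bigr).
\end{equation}
If $\beta\ge1$, this is at most $CL$ by Lemma~\ref{lem:slot}(iv). If $\beta<1$, Lemma~\ref{lem:V2} gives $\pi(J)\le C$, and \eqref{eq:split} with $w=|\va|$ gives
\[ \pi\bigl(|\va|\sigma(\va)\bigr)\le L\lambda+CL\psi(L)^R+C. \]
By convexity, $\lambda\ge c\,\pi(\psi(|\va|)^R)\ge c\,\psi(\pi(|\va|))^R\ge c\,\psi(L)^R$. Since also $\lambda\ge c/L$, the last display is at most $CL\lambda$, as required.
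\end{proof}

\subsection{The lower bound}

We show that small backlogs are so unlikely under $\pi$ that they remain unlikely at switching times. For a function $Z$ of the state, write
\[ \Phi_Z(\x)=\E_\x\exp\bigl(-\eps\,[Z(\X(1))-Z(\x)]\bigr). \]

\begin{lemma}\label{lem:barrier}
Let $\ell>0$. Suppose that $\Lone{\x}\le Z(\x)\le2\Lone{\x}+\ell/4$ and $\Phi_Z(\x)\le C$ for all $\x$, and that $\Phi_Z(\x)\le1-\eps^2$ when $\Lone{\x}\le\ell$. Then
\[ \pi(\Lone{\x}\le\ell/4)\le C\eps^{-2}e^{-\eps\ell/4}. \]
\end{lemma}

\begin{proof}
Stationarity gives $\pi(e^{-\eps Z}(1-\Phi_Z))=0$. Therefore
\[ \eps^2e^{-3\eps\ell/4}\,\pi(\Lone{\x}\le\ell/4)\le\eps^2\pi\bigl(e^{-\eps Z};\Lone{\x}\le\ell\bigr)\le C\pi\bigl(e^{-\eps Z};\Lone{\x}>\ell\bigr)\le Ce^{-\eps\ell}. \qedhere \]
\end{proof}

\subsubsection{The cost of releases}

The next result is an exponential form of the bound in \cite{BBL11}.

\begin{prop}\label{prop:release}
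Let $\beta<1$. For small $\eps$, the hypotheses of Lemma~\ref{lem:barrier} hold with $Z(\x)=\Lone{\x}$ and $\ell=c\,\eps^{-1/\beta}$.
\end{prop}

\begin{proof}
The increment of $Z$ is at least $-R$. Its mean is $-R\eps+\sum_rg(a_r)$ and its second moment is at most $C$. Since $e^{-y}\le1-y+Cy^2$ for $y\ge-R$, we obtain $\Phi_Z(\x)\le1-c\,\eps\,\psi(\Lone{\x})+C\eps^2$. This is at most $1-\eps^2$ when $1+\Lone{\x}$ is below a small multiple of $\eps^{-1/\beta}$.
\end{proof}

\subsubsection{The cost of lingering}

The test function now has two extra terms. One gains from random fluctuations when two active queues are close. The other gains when all active queues are far apart, in which case a switch is slow to come.

\begin{prop}\label{prop:linger}
Let $\beta\in(0,\infty]$. For small $\eps$, there is a function $Z$ satisfying the hypotheses of Lemma~\ref{lem:barrier} with $\ell=c\,\eps^{-1-\theta}$.
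\end{prop}

\begin{proof}
We use parameters $\eta\in(0,1]$, $K\in[4,1/\eps]$ and $\ell\ge4RK$, chosen at the end. This $K$ is unrelated to the earlier one, and the constants below do not depend on $\eta$, $K$ or $\ell$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. For real $\va,\vb\ge0$ define
\begin{gather*}
f(y)=\sqrt{K^2+y^2},\qquad u(\va)=\eta K^\theta e^{-\Lone{\va}/\ell}\prod_{r<s}\phi\Bigl(\frac{a_r-a_s}K\Bigr),\\
Z(\va,\vb)=\Lone{\va}+\Lone{\vb}+\frac1{4R}\sum_{r<s}\bigl[f(a_r-a_s)+f(b_r-b_s)\bigr]+u(\va).
\end{gather*}
Then $\Lone{\x}\le Z\le2\Lone{\x}+RK\le2\Lone{\x}+\ell/4$. Since $\theta\le1$ and $\ell\ge K$, the first derivatives of $u$ are bounded by $C\eta$ and its second derivatives by $C\eta/K$. We take $\eta$ small enough that all first partial derivatives of $Z$ lie in $[1/2,3/2]$. Call $\va$ \emph{clustered} if $|a_r-a_s|\le2K$ for some $r\ne s$.

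\emph{The increment before a possible switch.} Let $d=Z(\va',\vb')-Z(\va,\vb)$. Then $d\ge-3R/2$ and $\E d^2\le C$. Differences within a group are unchanged when the same number is added to all its coordinates. So the first-order term in the Taylor expansion of $d$ has mean
\[ -R\eps+(1-m)R\,\frac{u(\va)}\ell+\sum_rg(a_r)\frac{\partial Z}{\partial a_r}\ \ge\ -R\eps+\frac{u(\va)}\ell+\frac12\sum_rg(a_r). \]
The remainder coming from $u$ has mean at least $-C\eta/K$. The remainders coming from $f$ are non-negative by convexity. Moreover $f''\ge c/K$ on $[-3K,3K]$, so
\[ f(y+t)-f(y)-tf'(y)\ge c/K\qquad\text{if }|y|\le2K\text{ and }|t|\ge1. \]
Since $\P(|\Delta_r-\Delta_s|\ge1)\ge c$, we conclude that
\begin{equation}\label{eq:Ed}
\E d\ge-R\eps+\frac{u(\va)}\ell+\frac12\sum_rg(a_r)+\frac{c_1\ind{\va\text{ clustered}}-C\eta}K
\end{equation}
for a constant $c_1>0$.

\emph{The effect of a switch.} A switch changes $Z$ by $u(\vb')-u(\va')$. So the full increment of $Z$ is at least $d-j$, where $j=u(\va')\mathrm{I}_\Sigma\in[0,K]$. Suppose that $u(\va')>0$ and $|\va'-\va|\le K/4$. Then any two coordinates of $\va$ differ by more than $K/2$, so all but one of them exceed $K/2$. For such $\va$, Lemma~\ref{lem:slot}(iv) gives $\sigma(\va)\le C\psi(a_*)K^{-\theta}$. Also $\P(|\va'-\va|>K/4)\le C/K^2$. Hence
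\begin{equation}\label{eq:Ej}
\E j\le C\eta\Bigl(\sum_rg(a_r)+\frac1K\Bigr).
\end{equation}

\emph{Choice of the parameters.} Since $\eps j\le1$ and $d\ge-3R/2$, we have $\Phi_Z\le C$ and
\[ e^{-\eps(d-j)}\le e^{-\eps d}(1+2\eps j)\le1-\eps d+C\eps^2d^2+C\eps j. \]
By \eqref{eq:Ed} and \eqref{eq:Ej} there is a constant $C_2$ such that
\[ \Phi_Z(\x)\le1+C_2\eps^2-\eps\Bigl[\frac{u(\va)}\ell+\Bigl(\frac12-C_2\eta\Bigr)\sum_rg(a_r)+\frac{c_1\ind{\va\text{ clustered}}-C_2\eta}K\Bigr]. \]
Fix $\eta$ so that in addition $C_2\eta\le\min\{1,c_1\}/2$, and set $\ell=K^{1+\theta}/(e(C_2+1))$. If $\va$ is clustered, the bracket is at least $c_1/(2K)$. If $\va$ is not clustered and $\Lone{\x}\le\ell$, then $u(\va)/\ell\ge\eta(C_2+1)/K$, and the bracket is at least $\eta/K$.

Finally take $K=\delta/\eps$ with $\delta=\min\{c_1/2,\eta\}/(C_2+1)$. Then $\Phi_Z(\x)\le1-\eps^2$ whenever $\Lone{\x}\le\ell$. Since $\theta>0$, the conditions $K\ge4$ and $\ell\ge4RK$ hold for small $\eps$.
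\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Stability and the upper bounds are given by Propositions~\ref{prop:upper} and~\ref{prop:palm}. If $\alpha=1+\theta$ we use Proposition~\ref{prop:linger}. Otherwise $\alpha=1/\beta>1$ and we use Proposition~\ref{prop:release}. In either case Lemma~\ref{lem:barrier} yields
\[ \pi\bigl(\Lone{\x}\le c\,\eps^{-\alpha}\bigr)\le C\eps^{-2}\exp\bigl(-c\,\eps^{1-\alpha}\bigr). \]
By \eqref{eq:palm}, the corresponding probability under $\P_\infty$ is larger by a factor of at most $1/\lambda\le C\eps^{-\alpha}$. As $\alpha>1$, the powers of $\eps$ are absorbed by decreasing $c$. These tail bounds imply the lower bounds on the means.
\end{proof}

\subsection{The limit for $\beta>1$}

We now work under the assumptions of Theorem~\ref{thm:limit}, so that $\alpha=2$. Expectations are taken under $\P_\infty$, and $T_0,T_1$ are the lengths of the first two periods. By Proposition~\ref{prop:palm}, $\E T_0\le C\eps^{-2}$.

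\subsubsection{First step: little work is left at a switch}

\begin{lemma}\label{lem:resid}
$\E\Lone{\Q^i(0)}\le C\eps^{-1/\beta}$.
\end{lemma}

\begin{proof}
For $\beta=\infty$ the left side is zero, so let $\beta<\infty$. As $\pi(\Lone{\x})<\infty$, the drift of $\Lone{\x}$ has mean zero under $\pi$, that is, $\pi(\sum_rg(a_r))=R\eps$. Hence $\pi(\psi(a_*))\le C\eps$. By Lemma~\ref{lem:slot}(iv), for any $y\ge1$,
\[ |\va|\sigma(\va)\le y\,\sigma(\va)+Cy^{1-\beta}\psi(a_*). \]
So \eqref{eq:resid} and $1/\lambda\le C\eps^{-2}$ give $\E\Lone{\Q^i(0)}\le C(y+y^{1-\beta}/\eps)$. Take $y=\eps^{-1/\beta}$.
\end{proof}

\subsubsection{Second step: a recursion for the period}

Let $\A$ now describe the active queues of the second period, continued beyond $T_1$. Thus $\A(0)=\Q^i(0)+\vS(T_0)$. Let $\tau_r$ be the time at which $A_r$ first hits $0$. Let $\tau_r^0$ be the hitting time of $0$ for the random walk that starts at $S_r(T_0)$ and has steps $\xi-1$, driven by the same arrivals as $A_r$. Write $\tau_{\max}$ and $\tau^0_{\max}$ for the maxima over $r$.

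Given $T_0=n$, the $\tau^0_r$ are independent, and each is a sum of $n$ independent copies of a variable $B$. Here $B$ is the time that the walk needs to reach $0$ from an independent starting point distributed as $\xi$. Equivalently, $1+B$ is the total progeny of a Galton--Watson process with offspring law $\xi$. The classical formulas for its moments give
\[ q:=\E B=\frac m{1-m}=1-\frac{2\eps}{1+\eps},\qquad \operatorname{Var}B=\frac{\operatorname{Var}\xi}{(1-m)^3}\to8v. \]
Put $\Gamma=\tau^0_{\max}-qT_0$.

\begin{lemma}\label{lem:clt}
We have $\E[\Gamma^2\mid T_0]\le CT_0$, and
\[ \eps\,\E\Bigl|\E[\Gamma\mid T_0]-\mu_R\sqrt{8vT_0}\Bigr|\to0\qquad\text{as }\rho\uparrow1. \]
\end{lemma}

\begin{proof}
The first bound follows from $\Gamma^2\le\sum_r(\tau_r^0-qT_0)^2$. Each probability $\P(B=k)$ is a polynomial in finitely many probabilities $\P(\xi=i)$. So $B$ converges in law to the corresponding variable for the limiting arrival law, which has mean $1/2$. The second moments converge too, by the formulas above. Hence $B^2$ is uniformly integrable along every sequence $\rho\uparrow1$.

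Lindeberg's theorem now shows that, given $T_0=n$, the vector $((\tau^0_r-qn)/\sqrt n)_r$ converges in law to $R$ independent $N(0,8v)$ variables whenever $\rho\uparrow1$ and $n\to\infty$. Its second moments are bounded, so $\E[\Gamma\mid T_0=n]/\sqrt n\to\mu_R\sqrt{8v}$. Thus, for each $\delta>0$, there is $C_\delta$ such that
\[ \bigl|\E[\Gamma\mid T_0=n]-\mu_R\sqrt{8vn}\bigr|\le\delta\sqrt n+C_\delta \]
for all $n$ and all $\rho$ close to $1$. We conclude using $\E\sqrt{T_0}\le C/\eps$.
\end{proof}

\begin{lemma}\label{lem:T1}
$\E|T_1-\tau^0_{\max}|\le C(\eps^{-1/\beta}+\eps^{-1/2})$. In particular, $\eps\,\E|T_1-\tau^0_{\max}|\to0$.
\end{lemma}

\begin{proof}
Up to time $\tau_r$, the queue $A_r$ lies above the walk that defines $\tau^0_r$, and this walk moves down by at most one per step. Hence $\tau_r\ge\tau_r^0$. We have $(1-m)\E\tau_r^0=\E S_r(T_0)$, while optional stopping gives
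\[ (1-m)\E\tau_r\le\E A_r(0)+\E\sum_{k<\tau_r}g(A_r(k)). \]
The last term is at most $C\sum_y\psi(y)\le C$, by Lemma~\ref{lem:period} and because $\beta>1$. With Lemma~\ref{lem:resid} we obtain
\begin{equation}\label{eq:tau}
\E|\tau_r-\tau_r^0|\le C\eps^{-1/\beta}.
\end{equation}

It remains to compare $T_1$ with $\tau_{\max}$. The vector $\A(T_1)=\Q^i(2)$ has the law of $\Q^i(0)$. The strong Markov property at $T_1$, with Lemmas~\ref{lem:period} and~\ref{lem:resid}, gives
\[ \E(\tau_{\max}-T_1)^+\le\sum_r\E(\tau_r-T_1)^+\le C\bigl(1+\E\Lone{\A(T_1)}\bigr)\le C\eps^{-1/\beta}. \]
In the same way, $\E(T_1-\tau_{\max})^+\le C(1+\E\Lone{\A(\tau_{\max})})$. By Lemma~\ref{lem:slot}(iii), $A_r(k)^2-Ck$ is a supermartingale. Since $A_r(\tau_r)=0$, optional stopping and Fatou's lemma yield
\[ \E\bigl[A_r(\tau_{\max})^2\bigr]\le C\,\E(\tau_{\max}-\tau_r)\le C\sum_s\E|\tau^0_s-qT_0|+C\eps^{-1/\beta}\le C/\eps . \]
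Here we used \eqref{eq:tau} and $\E(\tau_s^0-qT_0)^2\le C\,\E T_0$. Hence $\E(T_1-\tau_{\max})^+\le C\eps^{-1/2}$, and the lemma follows.
\end{proof}

\subsubsection{Third step: identification of the limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $t_0=\eps^2T_0$, $t_1=\eps^2T_1$ and $t_*=2v\mu_R^2$. We have $t_*>0$, since $R\ge2$ and an integer variable with mean $1/2$ is not constant. Also $\E t_0\le C$. For $t\ge0$ let
\[ F(t)=t-(1+t_*)\log(1+t),\qquad F'(t)=\frac{t-t_*}{1+t},\qquad F''(t)=\frac{1+t_*}{(1+t)^2}. \]
The function $F$ is Lipschitz, and $t_0$ and $t_1$ have the same law. So Lemma~\ref{lem:T1} gives
\[ \E F(qt_0+\eps^2\Gamma)-\E F(t_0)=o(\eps). \]
From the form of $F''$ and $1-q=O(\eps)$ we have, uniformly in $t\ge0$,
\[ F(qt)-F(t)=-(1-q)\,tF'(t)+O(\eps^2),\qquad F'(qt)-F'(t)=O(\eps). \]
Moreover $\E(\eps^2\Gamma)^2\le C\eps^2$ by Lemma~\ref{lem:clt}. Expanding $F$ around $qt_0$, we therefore find
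\[ \E\bigl[F'(t_0)\bigl((1-q)t_0-\eps^2\Gamma\bigr)\bigr]=o(\eps). \]
Divide by $\eps$ and condition on $T_0$. Since $(1-q)/\eps\to2$ and $\mu_R\sqrt{8v}=2\sqrt{t_*}$, Lemma~\ref{lem:clt} gives
\begin{equation}\label{eq:Theta}
\E\,\Theta(t_0)\to0,\qquad\text{where}\quad \Theta(t)=\frac{\sqrt t\,(\sqrt t-\sqrt{t_*})(t-t_*)}{1+t}.
\end{equation}
The function $\Theta$ is continuous and non-negative, vanishes only at $0$ and $t_*$, and satisfies $\Theta(t)/t\to1$ as $t\to\infty$.

It remains to exclude mass near $0$. We have $\E|S_r(T_0)-mT_0|\le C/\eps$. By \eqref{eq:Q} and Lemma~\ref{lem:resid},
\begin{equation}\label{eq:Qt}
\E\bigl|\eps^2Q^a_r(1)-t_0/2\bigr|\to0,\qquad \E\bigl|\eps^2\Lone{\Q(1)}-Rt_0/2\bigr|\to0.
\end{equation}
The tail bound of Theorem~\ref{thm:order} then shows that $\P(t_0<\delta)\to0$ for some fixed $\delta\in(0,t_*)$. For each $\delta'>0$ there is a finite $C'$ such that
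\[ |t-t_*|\le\delta'+t_*\ind{t<\delta}+C'\,\Theta(t)\qquad\text{for all }t\ge0. \]
With \eqref{eq:Theta} this gives $\E|t_0-t_*|\to0$. The other claims follow from \eqref{eq:Qt} and Lemma~\ref{lem:resid}.
\end{proof}

\section{Broader implications}\label{sec:broader}

Within this symmetric model, and under \eqref{eq:A}, Theorem~\ref{thm:order} determines which aggressiveness gives the best order of growth. With three or more queues per group, every $\beta\ge1/2$ gives order $(1-\rho)^{-2}$ and no $\beta$ does better. Raising $\beta$ beyond $1/2$ therefore does not improve the order, and large $\beta$ is known to cause instability on some other topologies \cite{GBW14}. With two queues per group there is a unique best choice, $\beta=(\sqrt5-1)/2$, with exponent $(1+\sqrt5)/2$. In no case is the linear growth in $1/(1-\rho)$ of a work-conserving queue attained.

Several questions remain open. For $\beta\le1$ we have found the order of the backlog but not its leading constant. We have not treated release costs of infinite variance, or free releases ($z=0$), when $\beta$ is finite. Finally, the proofs use the equality of the arrival rates and the two-group structure. It would be interesting to know what takes the place of $R-1$ in \eqref{eq:alpha} on a general interference graph.

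\begin{thebibliography}{99}

\bibitem{BAWD12} M.~Boon, I.~Adan, E.~Winands and D.~Down. Delays at signalised intersections with exhaustive traffic control. \emph{Probab. Engrg. Inform. Sci.} 26, 2012. arXiv:1408.0137.

\bibitem{BBBL14} N.~Bouman, S.~Borst, O.~Boxma and J.~van Leeuwaarden. Queues with random back-offs. \emph{Queueing Syst.} 77, 2014. arXiv:1302.3144.

\bibitem{BBL11} N.~Bouman, S.~Borst and J.~van Leeuwaarden. Achievable delay performance in CSMA networks. In \emph{Proc. Allerton Conference}, 2011. See also arXiv:1305.3774.

\bibitem{CBMSW21} E.~Castiel, S.~Borst, L.~Miclo, F.~Simatos and P.~Whiting. Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms. \emph{Ann. Appl. Probab.} 31, 2021. arXiv:1904.03980.

\bibitem{GBW14} J.~Ghaderi, S.~Borst and P.~Whiting. Queue-based random-access algorithms: fluid limits and stability issues. \emph{Stoch. Syst.} 4(1):81--156, 2014.

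\bibitem{Hajek82} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14:502--525, 1982.

\bibitem{Kushner84} H.~Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{MT09} S.~Meyn and R.~Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press, 2009.

\bibitem{Nesterov05} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103:127--152, 2005.

\bibitem{RSS09} S.~Rajagopalan, D.~Shah and J.~Shin. Network adiabatic theorem: an efficient randomized protocol for contention resolution. In \emph{Proc. ACM SIGMETRICS/Performance}, 2009.

\bibitem{SBB13} F.~Simatos, N.~Bouman and S.~Borst. Lingering issues in distributed scheduling. In \emph{Proc. ACM SIGMETRICS}, 2013. arXiv:1302.2824.

\bibitem{SBB14} F.~Simatos, N.~Bouman and S.~Borst. Lingering issues in distributed scheduling. \emph{Queueing Syst.} 77, 2014.

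\bibitem{TE92} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans. Automat. Control} 37:1936--1948, 1992.

\end{thebibliography}

\end{document}
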